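# THE TSP ON NEARLY TIGHT SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cutting-plane codes for the traveling salesman problem assemble cuts from sets of cities whose subtour constraints are nearly tight. We show that this can be done exactly in polynomial time. Given a point $x$ of the subtour polytope, our algorithm considers all sets whose boundary has $x$-weight less than $5/2$. It returns either a violated inequality built from these sets, or a convex combination of tours that crosses none of their boundaries more than $x$ does.

The algorithm rests on a new solvable case of the TSP. An optimal tour can be found in polynomial time if every six cities, suitably ordered, satisfy the Kalmanson conditions. The orders need not be consistent with each other. With five in place of six, the problem is $\mathcal{NP}$-hard.

We also determine how deep these cuts can be. If all the boundaries have weight at most $2+\eta$, where $\eta<2/5$, then the largest possible relative violation is $\Theta(\eta)$.

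## 1 INTRODUCTION

The method of Dantzig, Fulkerson, and Johnson [9] keeps asking one question: given the solution of a linear programming relaxation of the TSP, which inequality separates it from the tours? A natural place to look for an answer is among the sets of cities that the solution enters and leaves almost exactly once. A tour imitating the solution ought to visit each of them in one piece. If no tour can come close enough to doing so, then we have a cut.

Applegate, Bixby, Chvátal, and Cook [1] turned this idea into a heuristic, and we shall use their notation. Let $V$ be a set of $n\ge3$ cities. Let $x$ be a rational vector indexed by the pairs of cities, and let $x(S,T)$ denote the total weight of the pairs with one city in $S$ and the other in $T$. The *deficiency* of a nonempty proper subset $S$ of $V$ is

$$\delta_x(S)=x(S,V-S)-2.$$

We call $x$ a *subtour point* if it is nonnegative, all deficiencies are nonnegative, and all one-city sets have deficiency zero. Tours are identified with their incidence vectors. A set that occupies $k$ arcs of a tour $y$ has $\delta_y(S)=2k-2$.

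A *hypergraph* $\mathcal H$ is a family of nonempty proper subsets $S$ of $V$, each with a positive integer multiplicity $w_S$ written in binary. We set

$$\mathcal H\circ x=\sum_S w_S\,\delta_x(S),\qquad \mu(\mathcal H)=\min\{\mathcal H\circ y: y\text{ is a tour}\}.$$

All tours satisfy

$$\mathcal H\circ x\ge\mu(\mathcal H).\tag{1.1}$$

Subtour, comb, and clique tree inequalities have this form.

Call a family of sets *circular* if there is a tour in which each member occupies a single arc. Call it *$k$-circular* if all its subfamilies with at most $k$ members are circular. A family that is not circular has $\mu\ge2$, and so it yields a cut whenever its total deficiency is less than 2. The heuristic in Section 6 of [1] hunts for such families with at most four members.

Two questions are left over. Can nearly tight sets yield a cut when every four of them are circular? If they can, how do we find it? The answer to the first question is yes, no matter how small the deficiencies are required to be; examples appear in Section 7. The second question looks forbidding. Neither the number of sets nor their multiplicities are bounded, and merely evaluating the right-hand side of (1.1) is a traveling salesman problem. Our main result is that this particular traveling salesman problem can be solved.

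**THEOREM 1.1** *There is a polynomial-time algorithm that, given any 4-circular hypergraph $\mathcal H$, returns a tour $y$ with $\mathcal H\circ y=\mu(\mathcal H)$.* □

At a subtour point, the sets of deficiency less than $2/5$ always form a 4-circular family (Lemma 2.1). Both the number 4 and the number $2/5$ are best possible unless $\mathcal P=\mathcal{NP}$.

**THEOREM 1.2** *Computing $\mu(\mathcal H)$ is $\mathcal{NP}$-hard for 3-circular hypergraphs. It remains so when all multiplicities are 1 and all members have deficiency $2/5$ at a given subtour point.* □

These two theorems can be restated without mentioning hypergraphs. Symmetric costs $c$ satisfy the *Kalmanson conditions* [16] in a cyclic order of the cities if

$$c(p,q)+c(r,s)\le c(p,r)+c(q,s)$$

whenever distinct cities $p,q,r,s$ occur in this cyclic order. Such an order is an optimal tour, and one can be found in polynomial time when it exists [8, 10]. We need the conditions only locally.

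**THEOREM 1.3** *The symmetric TSP can be solved in polynomial time on instances where every set of at most six cities satisfies the Kalmanson conditions in some cyclic order. With five in place of six, it is $\mathcal{NP}$-hard.* □

Next comes the answer to our second question.

**THEOREM 1.4** *There is a polynomial-time algorithm that, given any subtour point $x$, returns either*

*(i) a hypergraph $\mathcal H$ with $\mathcal H\circ x<\mu(\mathcal H)$, all of whose members $S$ have $\delta_x(S)<1/2$, or*

*(ii) a convex combination $y$ of tours such that $\delta_y(S)\le\delta_x(S)$ whenever $\delta_x(S)<1/2$.* □

Outcome (ii) certifies that outcome (i) is impossible. Our last theorem says that, for sets of small deficiency, outcome (ii) is always nearly attainable.

**THEOREM 1.5** *Let $0<\eta<2/5$. For every subtour point $x$ there is a random tour $y$ such that every set $S$ with $\delta_x(S)\le\eta$ always occupies at most two arcs of $y$ and satisfies*

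$$\mathbf E\,\delta_y(S)\le\frac{\delta_x(S)}{1-2\eta}.$$

*Hence $\mathcal H\circ x\ge(1-2\eta)\,\mu(\mathcal H)$ for every hypergraph made of such sets. In these inequalities, $1-2\eta$ cannot be replaced by any number greater than $1-\eta/2$.* □

Earlier exact separation algorithms mostly restrict the shape of the inequality or the graph of $x$. Carr [6] fixes the numbers of handles and teeth. Letchford [20] separates a superclass of the combs when the graph of $x$ is planar. Fleischer, Letchford, and Lodi [13] separate a superclass of the simple combs. For unrestricted combs, Finet and Drouin-Touchette [12] have recently proved that separation is $\mathcal{NP}$-hard. Theorem 1.4 restricts only the deficiencies.

Our starting point is the polygon representation of near-minimum cuts, due to Benczúr [3] and to Benczúr and Goemans [4]. It places some cities on the boundary of a polygon and the others in its interior. If the interior is empty, then we are in Kalmanson's case; all the difficulty lies in visiting the interior cities. Karlin, Klein, and Oveis Gharan [17] use this representation to bound the integrality gap of the subtour relaxation. Klein, Olver, and Yeoh [19] study spanning trees that are thin on near-minimum cuts. Unlike their trees, our tours may use any pair of cities as an edge.

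Section 2 recalls the polygon representation. Section 3 holds the main new idea: a polynomially long list of paths, each of logarithmic length, along which every interior city can escape to the boundary. Section 4 shows that some of these paths avoid an optimal tour, and finds that tour by dynamic programming. Sections 5, 6, and 7 prove the remaining theorems.

## 2 CIRCULAR FAMILIES AND POLYGONS

This section reduces our problems to problems about points in the plane. Replacing a set by its complement changes neither its deficiency nor the circularity of a family.

We shall use the following consequence of Theorem 6.3 of [1]. At a subtour point, every minimal noncircular family of total deficiency less than 2 is, up to complementation of members, a *three-tooth comb*. This means that it consists of a set $H$ and three disjoint sets $T_1,T_2,T_3$, each meeting both $H$ and $V-H$.

**LEMMA 2.1** *Let $x$ be a subtour point.*

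*(a) The sets of deficiency less than $2/5$ form a 4-circular family.*

*(b) Every noncircular subfamily of a 4-circular family has total deficiency at least 2.*

PROOF. Part (b) is immediate, since a three-tooth comb has four members. If (a) fails, then some three-tooth comb has all its deficiencies below $2/5$. The subtour constraints for $T_i\cap H$ and $T_i-H$ give $x(T_i\cap H,T_i-H)\ge1-\delta_x(T_i)/2$. Summing these inequalities, we get $\delta_x(H)+\frac12\sum\delta_x(T_i)\ge1$, a contradiction. □

Now fix a city, complement sets as necessary so that none contains this city, and merge duplicates. Two sets *overlap* if they meet and neither contains the other. The *components* of a family are the connected components of this relation. The *atoms* of a component are the classes of cities that belong to exactly the same members of the component. The next lemma is standard.

**LEMMA 2.2** *Given a tour through the atoms of each component, one can find in polynomial time a tour through $V$ in which each member of the family has the same deficiency as in the tour of its own component.*

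PROOF. Write $U(\mathcal C)$ for the union of a component $\mathcal C$. Consider a set $X$ that meets $U(\mathcal C)$ but overlaps no member of $\mathcal C$. If $X$ contains one member of $\mathcal C$, then by connectivity it contains them all. Otherwise $X$ lies in a single atom of $\mathcal C$.

Suppose that the unions of distinct components $\mathcal C,\mathcal C'$ meet. We may assume that some $X'\in\mathcal C'$ contains a member of $\mathcal C$, and so it contains $U(\mathcal C)$. No member $Y$ of $\mathcal C$ contains a member of $\mathcal C'$, for then $X'\subseteq U(\mathcal C')\subseteq Y\subseteq X'$. Hence every member of $\mathcal C'$ contains $U(\mathcal C)$ or misses it. Thus $U(\mathcal C)$ lies in one atom of $\mathcal C'$.

It follows that the unions $U(\mathcal C)$ and the atoms inside them form a laminar family. When $\mathcal C$ has at least two members, the children of $U(\mathcal C)$ in this family are its atoms. Cutting the tour of $\mathcal C$ at the atom $V-U(\mathcal C)$ orders these children. Order $V$ so that every set of the laminar family is an interval and all these orders are respected. □

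Skipping cities of a tour never increases the number of times it crosses the boundary of a set. In particular, every tour through $V$ yields a tour through the atoms of a component that is at least as good for that component. By Lemma 2.2, we may therefore treat the components one at a time. Components with a single member are trivial.

From here to the end of Section 4, we consider one 4-circular component with at least two members, and we treat its atoms as cities. By a *cap*, we mean a member of the component or the complement of a member. The complement of a cap $A$ is denoted $\bar A$. An atom $v$ is *inside* if the intersection graph of the caps avoiding $v$ has a chordless cycle of length at least four; otherwise it is *outside*.

**THEOREM 2.1** (Benczúr and Goemans [4]) *The outside atoms have a cyclic order with the following property. Let $\Omega$ be any convex polygon whose sides correspond to the outside atoms in this order. Then there are diagonals of $\Omega$, one for each member of the component, and an assignment of atoms to the cells formed by these diagonals, such that*

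- *each outside atom is assigned to the cell along its own side, and*
- *the diagonal of each member separates the atoms in that member from all other atoms.* □

The hypothesis in [4] excludes two configurations, called 3-cycles and combs. These are noncircular families of three and four sets, so 4-circularity excludes them. The representation can be constructed in polynomial time. Chordality tests identify the outside atoms, the algorithm of Booth and Lueker [5] finds their cyclic order (which is unique up to reversal), and the corners of $\Omega$ may be placed at the points $(i,i^2)$.

We place each outside atom at the midpoint of its side. Each cap corresponds to an open half-plane, which meets the boundary $\partial\Omega$ in an open arc between two corners. We call this the *arc* of the cap, and we say that the cap *covers* the points of its arc.

A nonempty intersection of two open half-planes is convex and unbounded. Hence two caps that share an atom have intersecting arcs, and so they share an outside atom. Conversely, intersecting arcs share a whole side. It follows that

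$$\text{caps are disjoint, or nested, if and only if their arcs are.}\tag{2.1}$$

The arcs of a chordless cycle of at least four caps cover $\partial\Omega$, since intervals of a line cannot form such a cycle. Hence the closure of the cell of an inside atom $v$ lies in the interior of $\Omega$. Each edge of this cell lies on a diagonal. The cap bounded by this diagonal that avoids $v$ will be called a *wall* of $v$. The walls of $v$ cover $\partial\Omega$.

**LEMMA 2.3** *If some caps avoid an inside atom $v$ and cover $\partial\Omega$, then they form a noncircular family. In particular, there are at least five of them.*

PROOF. Pass to a minimal cover $A_1,\dots,A_k$. We have $k\ge3$, since the points outside two of the half-planes form an unbounded convex set containing the cell of $v$. By minimality, no point lies in three arcs, and the arcs can be numbered cyclically so that consecutive ones meet. Choose an outside atom $a_i$ in $A_i\cap A_{i+1}$.

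Suppose that every $A_i$ occupies one arc of some tour, and restrict this tour to $v,a_1,\dots,a_k$. Then $a_{i-1}$ and $a_i$ are adjacent for all $i$. Thus the tour contains a cycle that misses $v$, a contradiction. □

## 3 WALLS AND RAYS

Suppose that a wall $S(v)$ has been chosen for each inside atom $v$. By a *ray*, we mean a sequence $v_0,v_1,\dots,v_t$ of atoms, with $t\ge0$, such that $v_i$ is inside and $v_{i+1}\in S(v_i)$ for all $i<t$. The purpose of this section is to make the rays short and few. Number the outside atoms $0,1,\dots,N-1$ in their cyclic order.

**THEOREM 3.1** *One can choose in polynomial time walls $S(v)$, none of them containing atom 0, so that every ray has $O(\log n)$ terms and the number of rays is $n^{O(1)}$.* □

Three lemmas prepare the proof. Let $M$ be a nonempty set of outside atoms, which we call *marks*. An inside atom is *$M$-big* if each of its walls contains a mark.

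**LEMMA 3.1** *Let $v$ be $M$-big, and let $A,B$ be caps avoiding $v$ with $M\subseteq A\cup B$. Then $A\cap B=\emptyset$. In particular, no cap avoiding $v$ contains $M$.*

PROOF. Suppose that $A$ and $B$ meet. The part of $\partial\Omega$ that they leave uncovered is a closed arc $J$ with no marks. Each point of $J$ is covered by a wall of $v$. Since this wall also covers a mark, it covers all of $J$ between that point and one end of $J$. Take the wall covering the longest initial segment of $J$ and the wall covering the longest final segment. Together with $A$ and $B$, they cover $\partial\Omega$, contradicting Lemma 2.3. □

**LEMMA 3.2** *Let $P$ be a cap containing an inside atom $v$. Then*

*(a) every wall of $v$ other than $\bar P$ meets $P$, and*

*(b) some wall of $v$ is a proper subset of $P$.*

PROOF. For (a), consider points just beyond the middle of the corresponding edge of the cell of $v$. They lie in $\Omega$ and in both half-planes, so the two arcs meet.

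For (b), let $M$ consist of the outside atoms in $\bar P$. By Lemma 3.1, $v$ is not $M$-big, so some wall of $v$ is disjoint from $\bar P$. This wall is contained in $P$ and avoids $v$. □

**LEMMA 3.3** *The number of $M$-big atoms is $O(|M|^6)$.*

PROOF. The *trace* of a cap is its intersection with $M$. Say that a partition $\{Y,M-Y\}$ *straddles* an $M$-big atom $v$ if both $Y$ and $M-Y$ are traces of caps avoiding $v$. By Lemma 3.1, the two caps are then disjoint and both traces are nonempty.

We claim that at most one partition straddles $v$. Suppose that two do, one witnessed by caps $A,B$ and the other by caps $A',B'$. If one of $A,B$ shares no mark with one of $A',B'$, then the remaining two caps cover $M$. They also share a mark, since the partitions differ, and this contradicts Lemma 3.1. Otherwise, each of $A',B'$ meets both $A$ and $B$, so each covers one of the two closed arcs left uncovered by $A$ and $B$. Being disjoint, they cover different ones, and this contradicts Lemma 2.3.

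The diagonals induce $O(|M|^2)$ partitions of $M$. Choose one representative diagonal for each. The representatives cut $\Omega$ into $O(|M|^4)$ regions. Put two $M$-big atoms in the same *class* if they lie in the same region and are straddled by the same partition, or both by none. There are $O(|M|^6)$ classes. We shall show that each has at most eight members.

Suppose that a diagonal separates two atoms of one class. Its representative does not separate them, so its partition straddles one of the two. Hence a class that is straddled by no partition has only one member. In a class straddled by $\{Y,M-Y\}$,

$$\text{every diagonal separating two members induces }\{Y,M-Y\}.\tag{3.1}$$

Fix such a class, and call a cap *forward* if its trace is $Y$. For forward caps $T,T'$ and a member $v$ of the class, Lemma 3.1 applied to $\bar T$ and $T'$ shows that

$$v\in T-T'\quad\text{implies}\quad T'\subseteq T.\tag{3.2}$$

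Write $v<v'$ if some forward cap contains $v'$ but not $v$. By (3.1) and (3.2), this is a linear order on the class.

The marks in $Y$ are cyclically consecutive in $M$. Hence there are two boundary arcs $G_1,G_2$, with no marks in their interiors, such that $G_i$ runs from a mark $z_i\in M-Y$ to a mark $z_i'\in Y$. Order $G_i$ in this direction. The arc of each forward cap has one end in each $G_i$ and covers precisely the part of $G_i$ after that end.

For a member $v$ of the class, let $p_i(v)$ be the earliest such end in $G_i$ among the forward caps avoiding $v$. Let $N_i(v)$ be a wall of $v$ that covers $p_i(v)$. By the choice of $p_i(v)$, this wall is not forward. Its trace is not $M-Y$ either, by Lemma 3.1, since it meets a forward cap avoiding $v$. Now (3.1) shows that $N_i(v)$ avoids every member of the class.

Since $N_i(v)$ contains a mark, it covers $[z_i,p_i(v)]$ or $[p_i(v),z_i']$. Record one valid alternative for $i=1$ and one for $i=2$. This sorts the class into four types.

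Suppose that three members $v<u<v'$ have the same type. Take forward caps $T,T'$ with $u\in T$, $v\notin T$, $v'\in T'$, and $u\notin T'$. Let $t_i,t_i'$ be their ends in $G_i$. The definition of $p_i(v)$, together with (3.2) applied at $u$ and at $v'$, gives

$$p_i(v)\le t_i\le t_i'\le p_i(v').$$

The caps $\bar T$ and $T'$ cover all of $\partial\Omega$ except $[t_1,t_1']$ and $[t_2,t_2']$. As $v$ and $v'$ have the same type, $[t_i,t_i']$ is covered by $N_i(v)$ or by $N_i(v')$. Thus four caps avoiding $u$ cover $\partial\Omega$, contradicting Lemma 2.3. □

PROOF OF THEOREM 3.1. Define the *rank* of outside atom $i>0$ as the largest $j$ such that $2^j$ divides $i$, and give atom 0 infinite rank. The rank of a cap is the largest rank of an outside atom in it. Let $S(v)$ be a wall of $v$ of least rank and, subject to that, with the fewest atoms. Write $j(v)$ for its rank. Lemma 3.1 with $M=\{0\}$ shows that $j(v)$ is finite, and so $j(v)\le\log_2n$.

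Let $D(v)$ be the maximal interval of outside atoms of rank at most $j(v)$ that includes the outside atoms of $S(v)$.

Consider an inside atom $v'\in S(v)$. By Lemma 3.2(b), the pair (rank, size) is lexicographically smaller for $S(v')$ than for $S(v)$. Hence the terms of a ray are distinct, and $j$ does not increase along it. The wall $S(v')$ is not the complement of $S(v)$, since neither contains atom 0. By Lemma 3.2(a), it meets $S(v)$. In particular,

$$j(v')=j(v)\quad\text{implies}\quad D(v')=D(v).\tag{3.3}$$

Now let $M$ consist of the atoms of $D(v)$ of rank at least $j(v')$, together with the outside atoms immediately before and after $D(v)$. Then

$$|M|\le2^{\,j(v)-j(v')+1}+1.$$

We claim that $v'$ is $M$-big. By Lemma 3.2(a), each wall of $v'$ is the complement of $S(v)$ or meets $D(v)$. Hence either it contains one of the atoms flanking $D(v)$, or all its outside atoms lie in $D(v)$. In the latter case it contains a mark, because its rank is at least $j(v')$.

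By Lemma 3.3, there is an absolute constant $K$ such that $D(v)$, $j(v)$, and $j(v')$ confine $v'$ to a set of at most

$$K^{\,j(v)-j(v')+1}\tag{3.4}$$

atoms. Together with (3.3), this shows that a ray has at most $K+1$ inside atoms with any given value of $j$. Hence it has $O(\log n)$ terms.

To specify a ray, first choose the nonincreasing sequence of values of $j$ on its inside atoms; there are $2^{O(\log n)}$ choices. Then choose its first term and, if it ends outside, its last term; there are $O(n^2)$ choices. Finally, choose the other terms one by one. The product of the bounds (3.4) is $K^{O(\log n)}$. □

Every initial segment of a ray is a ray, so depth-first search lists all the rays in polynomial time.

## 4 FINDING TOURS

We are going to cut an optimal tour into pieces along rays. Splitting a plane triangulation along fundamental cycles goes back to Lipton and Tarjan [21], and dynamic programming over noncrossing pairings is used, for instance, by Dorn et al. [11]. Separators of logarithmic size, when they have to be guessed, ordinarily lead to quasi-polynomial algorithms, as in Kisfaludi-Bak's work on the hyperbolic TSP [18]. Theorem 3.1 makes the number of guesses polynomial.

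The first step is to move each inside atom close to its chosen wall.

**LEMMA 4.1** *The atoms can be placed in polynomial time at rational points, with no three collinear, so that*

*(i) each atom is strictly on its proper side of every diagonal,*

*(ii) each outside atom is a vertex of the convex hull of the atoms, and*

*(iii) through each inside atom $v$ there is a line such that the atoms strictly on one side of it are precisely those of $S(v)$.*

PROOF. Keep the outside atoms at the midpoints of their sides. For each inside atom $v$, let $q_v$ be the midpoint of the edge of its cell that lies on the diagonal of $S(v)$. This point is on no other diagonal.

No chosen wall contains atom 0, so each diagonal bounds at most one chosen wall $S$. Take affine coordinates $(t,s)$ in which the half-plane of $S$ is $s<0$. The atoms $v$ with $S(v)=S$ have distinct points $q_v=(t_v,0)$. Place each of them at $(t_v,\varepsilon(1+t_v^2))$.

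For small positive $\varepsilon$, properties (i) and (ii) hold. For (iii), take the tangent at $v$ to the parabola $s=\varepsilon(1+t^2)$. The other atoms on this parabola lie strictly above the tangent. As $\varepsilon\to0$, the tangent tends to the line $s=0$, while all remaining atoms tend to points off this line. Hence (iii) holds for small $\varepsilon$.

These requirements amount to polynomially many strict inequalities of bounded degree. They can be met by an $\varepsilon$ of polynomial length, and they survive a small perturbation that removes collinearities. □

PROOF OF THEOREM 1.1. By Section 2, we may consider a single component. Place its atoms as in Lemma 4.1. Let $c(u,v)$ be the total multiplicity of the members whose diagonals separate $u$ from $v$. Minimizing $\mathcal H\circ y$ is the same as minimizing the $c$-length of $y$.

Among the optimal tours, let $\tau$ be one of least euclidean length. No two edges of $\tau$ cross. Otherwise, the usual exchange of two crossing edges would shorten $\tau$ without increasing the number of its crossings with any line. Hence $\tau$ is contained in a straight-line triangulation $\Delta$ of the atoms.

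Each atom $v$ that is not a vertex of the convex hull is an inside atom. It has neighbors in $\Delta$ strictly on both sides of every line through it, so by (iii) it has a neighbor in $S(v)$. Choose one such neighbor as the *parent* of $v$. Following parents from any atom, we trace a ray, which ends at the first hull vertex it reaches.

Fix a hull edge $e_0$. The parent edges and the hull edges other than $e_0$ form a spanning tree $F$ of $\Delta$. Each edge $e=uv$ of $\Delta$ outside $F$ closes a cycle with $F$. Let $R(e)$ be the closed polygonal region bounded by this cycle. Its boundary consists of $e$, initial segments of the rays from $u$ and $v$, and possibly the path of hull edges in $F$ that joins the ends of these rays.

Call the boundary atoms that lie on the two rays the *portals* of $R(e)$. There are $O(\log n)$ of them. Every other atom in $R(e)$ is interior to $R(e)$ or interior to the hull path, so all its incident triangles lie in $R(e)$.

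The region $R(e_0)$ is the whole convex hull. In general, let $t$ be the triangle of $R(e)$ incident with $e$. Then

$$R(e)\text{ is the union of }t\text{ and at most two regions }R(e'),\tag{4.1}$$

where $e'$ ranges over the other edges of $t$ that are outside $F$. These pieces have disjoint interiors.

We do not know $\Delta$, but $R(e)$ and its portals are determined by two rays. We therefore go through all pairs of rays that end at their first hull vertex, form the closed curve just described, and keep it if it is a simple polygon. By Theorem 3.1, this produces a polynomially long list of *candidates*, which includes every $R(e)$ with its portals.

A *partial tour* for a candidate $R$ is a set of pairs of atoms in $R$ that is either

- a tour through all the atoms, or
- a union of disjoint paths in which every nonportal atom of $R$ has degree two, and whose ends are paired in a noncrossing way with respect to the cyclic order of the portals.

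The *pattern* of a partial tour records which case holds. In the second case, it also records the degrees of the portals and the pairing of the ends. A noncrossing pairing can be encoded by parentheses, so a candidate with $p$ portals has at most $4^p+1$ patterns. This number is polynomial in $n$.

The algorithm processes the candidates in increasing order of area. For each candidate and each pattern, it stores the cheapest partial tour that can be obtained by putting together at most two previously stored partial tours and at most three further pairs of atoms. It returns the cheapest complete tour that it stores. All this takes polynomial time.

To see that the result is optimal, assign each edge of $\tau$ to one incident triangle of $\Delta$. Let $\tau(e)$ consist of the edges assigned to triangles of $R(e)$. Every nonportal atom of $R(e)$ has degree two in $\tau(e)$, and disjoint paths inside a polygon pair their ends in a noncrossing way. Hence $\tau(e)$ is a partial tour.

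We claim that the algorithm stores a partial tour for $R(e)$ with the pattern of $\tau(e)$ and with no greater cost. By (4.1), $\tau(e)$ consists of at most two sets $\tau(e')$ and at most three further edges. By induction, each $\tau(e')$ can be replaced by a stored partial tour with the same pattern and no greater cost. The nonportal atoms of $R(e')$ belong to no other piece in (4.1). Hence the replacement changes no degree and no pairing of path ends, and it creates no new cycle. This proves the claim.

Since $\tau(e_0)=\tau$, the theorem follows. □

## 5 FIVE CITIES AND SIX

This section shows that Theorem 1.1 is sharp, and then translates it into the language of costs.

PROOF OF THEOREM 1.2. Deciding whether a 3-connected cubic graph $G$ is hamiltonian is $\mathcal{NP}$-complete [14]. Let $G$ have $m$ vertices. Create a city for each incident pair of a vertex and an edge. Let $\mathcal H$ consist of the triples $H_v$ of cities belonging to each vertex $v$ and the pairs $T_e$ of cities belonging to each edge $e$.

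The intersection graph of $\mathcal H$ arises from $G$ by subdividing every edge. A subfamily whose intersection graph is a union of disjoint paths can be laid out in a row. Hence $\mathcal H$ is 3-circular.

Let $x$ be $4/5$ on each pair $T_e$, $3/5$ on each pair inside a triple, and zero elsewhere. All degrees are 2, and all members of $\mathcal H$ have deficiency $2/5$. Consider a nonempty proper set of cities.

- If it splits no triple, then it splits at least three pairs $T_e$.
- If it splits exactly one triple, then it splits at least one $T_e$, since $G$ has no cutvertex.
- Otherwise, it splits at least two triples.

Each split triple contributes $6/5$ to the boundary, so $x$ is a subtour point.

Consider a tour $y$. Let $H_v$ occupy $a_v$ arcs, and let $b_v$ be the number of edges $e$ at $v$ such that $T_e$ is not an edge of $y$. Then

$$\mathcal H\circ y=\sum_v\bigl(2(a_v-1)+b_v\bigr).$$

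If $a_v=1$, then $b_v\ge1$. Hence $\mathcal H\circ y\ge m$, with equality if and only if $a_v=b_v=1$ for all $v$. Such tours correspond to hamiltonian cycles of $G$. □

The *cut metric* of a set $S$ gives distance 1 to pairs separated by $S$ and distance 0 to all other pairs. A family of cuts is *weakly compatible* if no three of them divide some four cities into two pairs in all three ways. Circular families are weakly compatible. We shall use three published facts.

(A) A metric satisfies the Kalmanson conditions in a cyclic order if and only if it is a nonnegative combination of cut metrics of arcs of this order [7, 8].

(B) A metric has at most one expression as a positive combination of weakly compatible cut metrics, and this expression can be found in polynomial time. It has such an expression if all its restrictions to at most five points do [2].

(C) Suppose that a family of at most four sets cannot be represented by intervals of a linear order. Then either this already fails on some five or fewer elements, or the sets induce a three-tooth comb on some six elements. This is read off Tucker's list of obstructions ([23], Theorem 9).

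Apply (C) after complementing sets to avoid one fixed city, and add that city in the first alternative. It follows that a noncircular family of at most four sets remains noncircular when restricted to some six or fewer cities.

PROOF OF THEOREM 1.3. Adding a large constant to the cost of every pair preserves the Kalmanson conditions and the optimal tours. Hence we may assume that $c$ is a metric. By (A) and (B), we can express $c$ as a positive combination of weakly compatible cut metrics. After clearing denominators, this expression defines a hypergraph $\mathcal H$, and the optimal tours are those that minimize $\mathcal H\circ y$.

Restrict the expression to any six or fewer cities. It remains weakly compatible, so by uniqueness it agrees with the circular expression supplied by (A). By the remark following (C), $\mathcal H$ is 4-circular, and Theorem 1.1 applies.

For the hardness statement, let $c$ be the sum of the cut metrics of the hypergraph in the proof of Theorem 1.2. Restrict its members to at most five cities, and discard those left with fewer than two cities. In the intersection graph of the rest, a cycle or a vertex of degree three would require six cities. Hence the restricted family is circular, and (A) applies. □

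## 6 FINDING CUTS

With Theorem 1.1 in hand, separation takes only a few lines.

PROOF OF THEOREM 1.4. Let $\mathcal N$ be the family of all sets of deficiency less than $1/2$. Their boundaries weigh less than $4/3$ times the minimum cut. Hence there are $O(n^2)$ of them, and they can be listed in polynomial time [22].

Test all subfamilies of $\mathcal N$ with at most four members for circularity [5]. If a subfamily $\mathcal H$ fails the test, then $\mathcal H\circ x<2\le\mu(\mathcal H)$, and we return it.

Otherwise, $\mathcal N$ is 4-circular. Consider the polyhedron

$$Q=\operatorname{conv}\{(\delta_y(S))_{S\in\mathcal N}: y\text{ is a tour}\}+\mathbf R_+^{\mathcal N}.$$

A linear function with a negative coefficient is unbounded below on $Q$ along a coordinate direction. Every other linear function can be minimized over $Q$ by Theorem 1.1, which also supplies the corresponding tour.

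Apply the equivalence of optimization and separation, together with the algorithmic form of Carathéodory's theorem ([15], Theorems 6.4.9 and 6.5.11), to the point $(\delta_x(S))_{S\in\mathcal N}$. If this point is in $Q$, then we obtain a convex combination of tours satisfying (ii).

Otherwise, we obtain an integer vector $w$ such that $\sum w_S\delta_x(S)$ is less than the minimum of $w$ over $Q$. This vector is nonnegative, and the hypergraph with multiplicities $w_S$ satisfies (i). □

## 7 HOW DEEP THE CUTS CAN BE

To prove Theorem 1.5, we let each inside atom head for a random corner of the polygon. A diagonal may lie in the way of many atoms. We shall arrange that only one of them is ever allowed to cross it.

PROOF OF THEOREM 1.5. By Lemmas 2.1(a) and 2.2, it suffices to consider one component of the sets of deficiency at most $\eta$, represented as in Section 2. Call a cap *low* if it does not contain outside atom 0; each diagonal bounds exactly one low cap. For an atom or a corner $p$, let $\mathcal A(p)$ be the set of low caps whose open half-planes contain $p$. Distinct atoms have distinct sets $\mathcal A$.

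For an inside atom $v$, let $B(v)$ be the union of the arcs of all caps that avoid $v$ and contain atom 0. Let $B^+(v)$ be the union of the arcs of all caps that avoid $v$ and meet $B(v)$. Taking the arcs that reach farthest in each direction, we see that $B(v)$ is a union of at most two such arcs and $B^+(v)$ is a union of at most four. By Lemma 2.3, the rest of $\partial\Omega$ is a nonempty closed arc $J(v)$, whose ends are corners.

Say that a cap is *available* to $v$ if it avoids $v$ and its arc meets $J(v)$. Its arc then misses $B(v)$, so the cap is low. For every $P\in\mathcal A(v)$, the arc of $\bar P$ lies in $B(v)$. Hence, by (2.1),

$$\text{every cap available to }v\text{ is contained in every cap of }\mathcal A(v).\tag{7.1}$$

We claim that if a cap $S$ is available to both $v$ and $v'$, then $\mathcal A(v)$ and $\mathcal A(v')$ are nested. Otherwise, take $P\in\mathcal A(v)-\mathcal A(v')$ and $P'\in\mathcal A(v')-\mathcal A(v)$. The cap $P$ avoids $v'$ and shares the atom $v$ with $\overline{P'}$, so its arc lies in $B^+(v')$. But $S\subseteq P$ by (7.1), and so $S$ is not available to $v'$, a contradiction.

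Thus, among the atoms to which $S$ is available, if there are any, one has the largest $\mathcal A$. We call it the *owner* of $S$.

Consider any collection of caps available to $v$ that covers all the corners of $J(v)$. It covers $J(v)$, and with at most four further caps avoiding $v$ it covers $\partial\Omega$. By Lemmas 2.3 and 2.1(b), its total deficiency is at least $2-4\eta$.

Each available cap covers an interval of the corners of $J(v)$, and interval matrices are totally unimodular. By linear programming duality, these corners have nonnegative weights that sum to at least $2-4\eta$, such that each available cap $S$ covers weight at most $\delta_x(S)$. Choose a corner $a(v)$ with probability proportional to its weight. For each $S$ available to $v$,

$$\Pr[S\text{ covers }a(v)]\le\frac{\delta_x(S)}{2-4\eta}.\tag{7.2}$$

Some wall of $v$ covers $a(v)$, and this wall is available to $v$. Hence $\mathcal A(v)\subseteq\mathcal A(a(v))$ by (7.1). If there are inside atoms $u$ with

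$$\mathcal A(v)\subsetneq\mathcal A(u)\subseteq\mathcal A(a(v)),\tag{7.3}$$

let $f(v)$ be one of them with inclusion-minimal $\mathcal A(u)$. Otherwise, let $f(v)=a(v)$. Join $v$ to $f(v)$ by a *link*. Following links, every inside atom reaches a corner.

Suppose that a low cap $S$ separates $v$ from $f(v)$. Then $S\in\mathcal A(f(v))-\mathcal A(v)$, so $S$ covers $a(v)$ and is available to $v$. We claim that $v$ owns $S$. If the owner is another atom $u$, then $\mathcal A(v)\subsetneq\mathcal A(u)$. By (7.1), every cap of $\mathcal A(u)$ contains $S$, and so

$$\mathcal A(u)\subseteq\mathcal A(f(v))-\{S\}.$$

Thus $u$ satisfies (7.3) and contradicts the choice of $f(v)$.

Hence the diagonal of $S$ is crossed by at most one link, and (7.2) bounds the probability that it is crossed at all.

Take the cycle around $\partial\Omega$ through the corners and the outside atoms. It enters and leaves each low cap once. Add two copies of every link, traverse the resulting eulerian graph, and skip corners and repeated atoms. In the resulting tour, $\delta_y(S)\le2$ for all caps $S$, and $\delta_y(S)=0$ unless a link crosses the diagonal of $S$. This proves the first assertion. Summing over the members of $\mathcal H$ gives $\mathcal H\circ x\ge(1-2\eta)\mu(\mathcal H)$.

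It remains to construct the examples. Fix $m\ge2$. Take a long cycle of cities, the *rim*, and divide it into consecutive arcs $Z_1,\dots,Z_m$. Add cities $b_1,\dots,b_m$, the *hubs*.

Start with weight 1 on each rim edge and weight $\eta$ on each pair $b_ib_{i+1}$. For each rim edge $e=uv$ with both ends in $Z_i$, subtract an amount $t_e$ from $uv$ and add it to both $ub_i$ and $vb_i$. Choose $0\le t_e\le\eta/2$ so that every hub has degree 2; this is possible if the arcs are long enough. Call the result $x$.

Moving weight in this way never decreases the weight of a boundary. Hence every set that splits the rim has boundary weight at least 2. A set of $j\ge1$ hubs has boundary weight at least $2j-2\eta(j-1)\ge2$. Thus $x$ is a subtour point.

Let $\mathcal H$ consist of

- the $m$ rim edges that join different arcs, each with multiplicity $m$,
- the other rim edges, each with multiplicity 1, and
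- the sets $H_i=Z_1\cup\dots\cup Z_i\cup\{b_1,\dots,b_i\}$ with $1\le i<m$, each with multiplicity 1.

Their deficiencies are $0$, $2t_e$, and $\eta$, respectively. The degree equations of the hubs give $\sum2t_e=2m-2\eta(m-1)$, and so

$$\mathcal H\circ x=2m-\eta(m-1).$$

We claim that $\mathcal H\circ y\ge2m$ for every tour $y$. We may assume that $y$ uses all the rim edges of multiplicity $m$. Let $q$ of the sets $H_i$ have positive deficiency in $y$. The other sets $H_i$ divide the arcs and their hubs into $m-q$ groups, and the only edges of $y$ between different groups are rim edges.

In each group, therefore, some hub is adjacent in $y$ to a rim city of that group. This city misses one of its rim edges, which lies within its own arc. Hence $\mathcal H\circ y\ge2q+2(m-q)=2m$.

As $m$ grows, the resulting upper bound on $(\mathcal H\circ x)/\mu(\mathcal H)$ tends to $1-\eta/2$. □

We end with the limits of these results. The exponents in Theorems 1.1, 1.3, and 1.4 are large, and we make no claim about practical performance. The tours of Theorems 1.4 and 1.5 are controlled only on nearly tight sets, so they give no bound on the integrality gap for arbitrary costs. The threshold $2/5$ for evaluating $\mu$ is sharp, but we do not know whether the threshold $1/2$ for separation is. Nor do we know the best factor in Theorem 1.5, which lies between $1-2\eta$ and $1-\eta/2$.

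## References

[1] D. Applegate, R. Bixby, V. Chvátal, and W. Cook, "Finding cuts in the TSP (A preliminary report)", DIMACS Technical Report 95-05, 1995.

[2] H.-J. Bandelt and A. W. M. Dress, "A canonical decomposition theory for metrics on a finite set", *Adv. Math.* **92** (1992), 47–105.

[3] A. A. Benczúr, "A representation of cuts within 6/5 times the edge connectivity with applications", *Proc. 36th FOCS* (1995), 92–102.

[4] A. A. Benczúr and M. X. Goemans, "Deformable polygon representation and near-mincuts", *Math. Oper. Res.* **33** (2008), 701–717.

[5] K. S. Booth and G. S. Lueker, "Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms", *J. Comput. Syst. Sci.* **13** (1976), 335–379.

[6] R. Carr, "Separating clique trees and bipartition inequalities having a fixed number of handles and teeth in polynomial time", *Math. Oper. Res.* **22** (1997), 257–265.

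[7] V. Chepoi and B. Fichet, "A note on circular decomposable metrics", *Geom. Dedicata* **69** (1998), 237–240.

[8] G. Christopher, M. Farach, and M. Trick, "The structure of circular decomposable metrics", *Proc. 4th ESA* (1996), 486–500.

[9] G. B. Dantzig, R. Fulkerson, and S. M. Johnson, "Solution of a large-scale traveling salesman problem", *Oper. Res.* **2** (1954), 393–410.

[10] V. G. Deineko, R. Rudolf, and G. J. Woeginger, "Sometimes travelling is easy: the master tour problem", *SIAM J. Discrete Math.* **11** (1998), 81–93.

[11] F. Dorn, E. Penninkx, H. L. Bodlaender, and F. V. Fomin, "Efficient exact algorithms on planar graphs: exploiting sphere cut decompositions", *Algorithmica* **58** (2010), 790–810.

[12] Y. Finet and V. Drouin-Touchette, "Separating comb inequalities is NP-hard", arXiv:2610.09065, 2026.

[13] L. K. Fleischer, A. N. Letchford, and A. Lodi, "Polynomial-time separation of a superclass of simple comb inequalities", *Math. Oper. Res.* **31** (2006), 696–713.

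[14] M. R. Garey, D. S. Johnson, and R. E. Tarjan, "The planar Hamiltonian circuit problem is NP-complete", *SIAM J. Comput.* **5** (1976), 704–714.

[15] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[16] K. Kalmanson, "Edgeconvex circuits and the traveling salesman problem", *Canad. J. Math.* **27** (1975), 1000–1010.

[17] A. R. Karlin, N. Klein, and S. Oveis Gharan, "A (slightly) improved bound on the integrality gap of the subtour LP for TSP", arXiv:2105.10043, 2021.

[18] S. Kisfaludi-Bak, "A quasi-polynomial algorithm for well-spaced hyperbolic TSP", *Proc. 36th Symposium on Computational Geometry*, 2020.

[19] N. Klein, N. Olver, and Z. S. Yeoh, "Thin trees for near minimum cuts", arXiv:2605.12669, 2026.

[20] A. N. Letchford, "Separating a superclass of comb inequalities in planar graphs", *Math. Oper. Res.* **25** (2000), 443–454.

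[21] R. J. Lipton and R. E. Tarjan, "A separator theorem for planar graphs", *SIAM J. Appl. Math.* **36** (1979), 177–189.

[22] H. Nagamochi, K. Nishimura, and T. Ibaraki, "Computing all small cuts in an undirected network", *SIAM J. Discrete Math.* **10** (1997), 469–481.

[23] A. Tucker, "A structure theorem for the consecutive 1's property", *J. Combin. Theory Ser. B* **12** (1972), 153–162.
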